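# A SHORT PROOF OF THE CONSISTENCY OF VARIABLE SELECTION BY ORDERED t-STATISTICS WITH RANDOM COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng and Loh (1997) proved that sorting random covariates by their t-statistics, and minimizing a penalized residual sum of squares along the sorted list, recovers a fixed true linear model. We give a short, self-contained proof. Their operator-norm approximation of the Gram matrix is replaced by a bound on one diagonal entry of its inverse, obtained by adding a single observation and using symmetry. The covariate vectors are i.i.d., of dimension $M_n=o(n)$, and independent of i.i.d. centered errors with finite variance. The penalty satisfies the original conditions, which place its order between $M_n$ and $n$. The only further requirement is a uniform small-ball condition on the covariates, which the original eigenvalue and moment conditions imply.

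**Key words and phrases:** Exchangeability, leverage, random covariates, small-ball condition, t-statistic.

## 1. Introduction

Suppose that we observe

$$y_j=\mathbf x_j'\beta+\epsilon_j,\qquad j=1,\ldots,n, \tag{1}$$

where the covariate vectors $\mathbf x_j\in\mathbb R^{M_n}$ are random and $M_n$ may grow with $n$. The aim is to recover the true model $\Gamma=\{i:\beta_i\neq0\}$. Zheng and Loh (1995) proposed, for fixed designs, to rank the covariates by their absolute t-statistics and then to choose a cutoff by penalized least squares. The main theorem of Zheng and Loh (1997), their Theorem 2, establishes the consistency of this rule for random covariates of growing dimension.

The difficulty in that theorem lies in the design matrix $\mathbf X$. One must show that $\mathbf X'\mathbf X$ is invertible, and that the many nuisance covariates do not inflate the variance of the estimate of a true coefficient. The original proof appeals to Lemma 1 of Mammen (1993), a graph-theoretic moment argument showing that the standardized Gram matrix approaches the identity in operator norm. It then expands the inverse in a series, bounds the nuisance t-statistics one at a time, and relies on a separate theorem for pre-ordered covariates. Pokarowski, Mielniczuk and Teisseyre (2012) work under the same design conditions. Pokarowski and Mielniczuk (2015) give finite-sample bounds for fixed designs and normal errors.

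Mammen's lemma could now be replaced by a lower bound on the smallest eigenvalue of $\mathbf X'\mathbf X$, and this would also relax the hypotheses. Such bounds have been proved by following a barrier through $n$ rank-one updates (Srivastava and Vershynin (2013), Yaskov (2014)), by empirical process methods (Koltchinskii and Mendelson (2015)), and by PAC-Bayesian inequalities (Oliveira (2016), Mourtada (2022)). For matrices with independent subgaussian entries there are also union bounds over nets or over the vertices of a polytope (Rudelson (2013)). All these arguments control every direction in $\mathbb R^{M_n}$ at once.

No such uniform control is needed here. It is enough that $\mathbf X'\mathbf X$ be invertible with probability tending to one, and that $[(\mathbf X'\mathbf X)^{-1}]_{ii}=O_P(1/n)$ for each $i\in\Gamma$. Under a small-ball condition and $M_n=o(n)$, Lemma 1 in the Appendix proves both facts with one extra observation and Markov's inequality. If either fact failed, the extra observation would be too likely to take a large share of the leverage, either overall or for the $i$th coefficient, whereas by symmetry its expected share is at most $1/(n+1)$. After that, one Cauchy–Schwarz inequality handles both the ranking and the cutoff. The proof uses no covering argument, exponential inequality, series expansion or result from random matrix theory.

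The ingredients have precedents. The small-ball condition is that of Koltchinskii and Mendelson (2015). Mourtada (2022, Section 2.2) averages the leverage of an extra observation by exchangeability to obtain a minimax lower bound; this is the closest argument we know to Lemma 1. Our second quantity is the partial leverage of Velleman and Welsch (1981), and the update formula is a form of that of Sherman and Morrison (1950). The Cauchy–Schwarz step is the one behind Scheffé's (1953) simultaneous intervals. Comparing t-statistics with increments of the residual sum of squares is standard, and is used for this procedure by Pokarowski and Mielniczuk (2015). We are not aware of an earlier proof that combines the two leverages as Lemma 1 does.

Section 2 states the results, including the pre-ordered case, which costs only a few more lines. All proofs are in the Appendix. The application to autoregressive processes in Zheng and Loh (1997) is not treated.

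## 2. Consistency of the Criteria

Write (1) as $\mathbf y=\mathbf X\beta+\epsilon$, and put $\Omega=\{1,\ldots,M_n\}$ and $k_0=|\Gamma|$. For $\Theta\subseteq\Omega$, let $\mathbf X_\Theta$ consist of the columns indexed by $\Theta$, let $\mathbf P_\Theta$ be the orthogonal projection onto their span, and let $\mathrm{RSS}(\Theta)=\|\mathbf y-\mathbf P_\Theta\mathbf y\|^2$. We abbreviate $\mathbf P_\Omega$ to $\mathbf P$. The error variance is estimated by

$$\hat\sigma^2=\mathrm{RSS}(\Omega)/(n-M_n). \tag{2}$$

Given a penalty $h_n\ge0$, models are compared through

$$Q(\Theta)=\mathrm{RSS}(\Theta)-\mathrm{RSS}(\Omega)+h_n(|\Theta|)\hat\sigma^2. \tag{3}$$

This is the criterion of Zheng and Loh, less a term that does not depend on $\Theta$. Ties are broken arbitrarily throughout.

As in their paper, $\Gamma$, the nonzero coefficients and the error distribution do not change with $n$. Their basic conditions are the following, except that we list the finiteness of second moments under (A2) instead of (A1).

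(A1) The vectors $\mathbf x_1,\ldots,\mathbf x_n$ are i.i.d. The errors are i.i.d., independent of $\mathbf X$, and have mean zero and variance $\sigma^2\in(0,\infty)$.

(A2) The matrix $\Sigma=E(\mathbf x_1\mathbf x_1')$ is finite and nonsingular.

(B1) $M_n=o(n)$.

(B2) The penalty is nondecreasing, $h_n(0)=0$, and $\liminf_n h_n(k+1)/h_n(k)>1$ for each $k\ge1$.

(B3) $M_n=o(h_n(k))$ for each $k\ge1$.

(B4) $h_n(k)=o(n)$ for each $k\ge1$.

### 2.1. The pre-ordered case

Let $\Theta_k=\{1,\ldots,k\}$, with $\Theta_0=\emptyset$. When $\Gamma=\Theta_{k_0}$, only $k_0$ is unknown, and it is estimated by

$$\hat k_0=\arg\min_{0\le k\le M_n}Q(\Theta_k). \tag{4}$$

**Theorem 1.** *Suppose that $\Gamma=\Theta_{k_0}$ and that the joint law of the true covariates does not depend on $n$. Under* (A1), (A2) *and* (B1)–(B4), $P(\hat k_0=k_0)\to1$.

This is Theorem 1 of Zheng and Loh (1997), where the law of the true covariates is tacitly held fixed. It is not used in the proof of Theorem 2.

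### 2.2. The general case

Here the law of $\mathbf x_1$ may depend on $n$. Let $\hat\beta$ be the least squares estimator in the full model, and put

$$w_i=[(\mathbf X'\mathbf X)^{-1}]_{ii},\qquad T_i=\frac{\hat\beta_i}{\hat\sigma\sqrt{w_i}}. \tag{5}$$

If $\mathbf X'\mathbf X$ is singular, we set $w_i=\infty$ for all $i$. In that case, or if $\hat\sigma=0$, the $T_i$ may be defined arbitrarily. Zheng and Loh (1997) add two design conditions to (A2).

(C1) All eigenvalues of $\Sigma$ are at least $\kappa$, where $\kappa>0$ does not depend on $n$.

(C2) There is an $\eta>0$ such that $M_n^{1+\eta}=o(n)$ and

$$\sup_n\sup_{\|\mathbf d\|=1}E|\mathbf d'\Sigma^{-1/2}\mathbf x_1|^{4\lceil2/\eta\rceil}<\infty. \tag{6}$$

We use only the following consequence of these conditions, which is verified in the Appendix.

(S) There are constants $a,p>0$ such that

$$P(|\mathbf x_1'\mathbf v|\ge a\|\mathbf v\|)\ge p\quad\text{for all } n \text{ and all }\mathbf v\in\mathbb R^{M_n}. \tag{7}$$

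The selection rule has two steps.

*Step 1.* Arrange the indices so that $|T_{i_1}|\ge\cdots\ge|T_{i_{M_n}}|$.

*Step 2.* Select

$$\hat\Gamma=\{i_1,\ldots,i_{\hat k}\},\qquad \hat k=\arg\min_{0\le k\le M_n}Q(\{i_1,\ldots,i_k\}). \tag{8}$$

**Theorem 2.** *Assume* (A1), (B1)–(B4) *and* (S). *With probability tending to one, $\mathbf X'\mathbf X$ is invertible,*

$$\min_{i\in\Gamma}|T_i|>\max_{i\notin\Gamma}|T_i|, \tag{9}$$

*and $\Gamma$ is the unique minimizer of $Q$ over all subsets of $\Omega$. Consequently $P(\hat\Gamma=\Gamma)\to1$. In particular, these conclusions hold under* (A1), (A2), (B1)–(B4), (C1) *and* (C2).

In (9), an empty minimum is $\infty$ and an empty maximum is $0$.

**Remark.**

1. The last sentence of the theorem contains Theorem 2 of Zheng and Loh (1997) in full.
2. Condition (S) requires no moments and places no restriction on $M_n$. Independent standard Cauchy covariates satisfy it with $a=1$ and $p=1/2$. For these one may take $M_n=\lfloor n/\log n\rfloor$ and $h_n(k)=kn/\sqrt{\log n}$, although both parts of (C2) fail.
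3. The eigenvalue bounds cited in Section 1 give more than Lemma 1 does, namely control of all directions, often with exponentially small failure probability. Consistency requires neither.

## Appendix

**Proof of (7) under (A2), (C1) and (C2).**

This is the usual Paley–Zygmund argument. For $\mathbf v\ne\mathbf 0$, let $z=\mathbf x_1'\mathbf v/(\mathbf v'\Sigma\mathbf v)^{1/2}$. Then $z=\mathbf d'\Sigma^{-1/2}\mathbf x_1$ for a unit vector $\mathbf d$. Hence $Ez^2=1$, and (6) gives $Ez^4\le K$ with $K$ independent of $n$ and $\mathbf v$. By the Cauchy–Schwarz inequality,

$$\tfrac12\le E\big[z^2\,1\{z^2\ge\tfrac12\}\big]\le\big\{K\,P(z^2\ge\tfrac12)\big\}^{1/2}.$$

Since $\mathbf v'\Sigma\mathbf v\ge\kappa\|\mathbf v\|^2$, (7) holds with $a=(\kappa/2)^{1/2}$ and $p=1/(4K)$. ∎

**Two bounds common to both theorems.**

Assume (A1) and (B1)–(B4), and put

$$r=\|\mathbf P\epsilon\|,\qquad U=r^2+h_n(k_0)\hat\sigma^2.$$

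We have $E(r^2\mid\mathbf X)=\sigma^2\operatorname{rank}(\mathbf X)\le\sigma^2M_n$, so $r^2=O_P(M_n)$. Because $\mathrm{RSS}(\Omega)=\|\epsilon\|^2-r^2$, the law of large numbers and (B1) give $\hat\sigma^2\to_P\sigma^2$. Also $\mathrm{RSS}(\Gamma)\le\|\mathbf y-\mathbf X\beta\|^2=\|\epsilon\|^2$. Therefore, using (B4),

$$Q(\Gamma)\le U=o_P(n). \tag{10}$$

By (B2) and (B3), $\{h_n(k_0+1)-h_n(k_0)\}/M_n\to\infty$, including when $k_0=0$. Thus, with probability tending to one,

$$Q(\Theta)\ge h_n(k_0+1)\hat\sigma^2>U\quad\text{for all }\Theta\text{ with }|\Theta|>k_0. \tag{11}$$

It remains to deal with models that omit a true covariate.

**Proof of Theorem 1.**

Let $k<k_0$, and let $\lambda$ be the smallest eigenvalue of $\mathbf X_\Gamma'\mathbf X_\Gamma$. The vector $\mathbf X\beta-\mathbf P_{\Theta_k}\mathbf y$ is a combination of the columns of $\mathbf X_\Gamma$ in which the last has coefficient $\beta_{k_0}$. Since $\mathbf P\mathbf y=\mathbf X\beta+\mathbf P\epsilon$,

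$$Q(\Theta_k)^{1/2}\ge\|\mathbf P\mathbf y-\mathbf P_{\Theta_k}\mathbf y\|\ge|\beta_{k_0}|\lambda^{1/2}-r.$$

By (A2) and the law of large numbers in the fixed dimension $k_0$, $\lambda/n$ has a positive limit in probability. As $r\le\sqrt U=o_P(\sqrt n)$, the right side exceeds $\sqrt U$ with probability tending to one. Now apply (10) and (11). ∎

**Proof of Theorem 2.**

By Lemma 1 below and (B1), $\mathbf X'\mathbf X$ is invertible with probability tending to one, and $nw_i=O_P(1)$ for each $i\in\Gamma$. So $w_iU\to_P0$ by (10). As $\Gamma$ is fixed, we may work on an event of probability tending to one on which $\mathbf X'\mathbf X$ is invertible, $\hat\sigma>0$, (11) holds, and

$$|\beta_i|/\sqrt{w_i}>2\sqrt U\quad\text{for all }i\in\Gamma. \tag{12}$$

Let $\mathbf e_i$ be the $i$th coordinate vector. The vector $\mathbf X(\mathbf X'\mathbf X)^{-1}\mathbf e_i$ has length $\sqrt{w_i}$, and its inner product with $\mathbf X\mathbf b$ is $b_i$. Hence

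$$|b_i|/\sqrt{w_i}\le\|\mathbf X\mathbf b\|\quad\text{for all }\mathbf b\in\mathbb R^{M_n}\text{ and all }i. \tag{13}$$

1. *Ranking.* Take $\mathbf b=\hat\beta-\beta$ in (13). Then $\mathbf X\mathbf b=\mathbf P\epsilon$, so $|\hat\sigma T_i-\beta_i/\sqrt{w_i}|\le r\le\sqrt U$ for every $i$. With (12), this gives

$$\min_{i\in\Gamma}\hat\sigma|T_i|>\sqrt U\ge\max_{i\notin\Gamma}\hat\sigma|T_i|, \tag{14}$$

which proves (9).

2. *Cutoff.* Suppose that $\Theta$ omits some $i\in\Gamma$. Take $\mathbf b$ in (13) to be $\hat\beta$ minus the least squares estimator for $\Theta$, padded with zeros. Then $b_i=\hat\beta_i$ and $\|\mathbf X\mathbf b\|^2=\mathrm{RSS}(\Theta)-\mathrm{RSS}(\Omega)$. So (14) gives $Q(\Theta)\ge\hat\sigma^2T_i^2>U$.

Every $\Theta\ne\Gamma$ either omits an element of $\Gamma$ or has more than $k_0$ elements. By (10), (11) and part 2, $\Gamma$ is therefore the unique minimizer of $Q$. By (9), it is one of the candidates in (8). Hence $\hat\Gamma=\Gamma$. ∎

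**Lemma 1.** *Let the rows of $\mathbf X$ be i.i.d. and satisfy* (7). *For each $i$ and each $t>0$,*

$$P(nw_i\ge t)\le\frac1p\Big(\frac{2M_n}{n}+\frac4{a^2t}\Big).$$

*In particular, letting $t\to\infty$, $\mathbf X'\mathbf X$ is singular with probability at most $2M_n/(pn)$.*

**Proof.** Let $\mathbf x_0$ be an independent copy of $\mathbf x_1$. Put $\mathbf A=\mathbf X'\mathbf X$ and $\mathbf B=\mathbf A+\mathbf x_0\mathbf x_0'$, and let $\mathbf B^+$ be the Moore–Penrose inverse of $\mathbf B$. For $j=0,\ldots,n$, define the leverage and the partial leverage

$$\ell_j=\mathbf x_j'\mathbf B^+\mathbf x_j,\qquad s_j=\frac{(\mathbf e_i'\mathbf B^+\mathbf x_j)^2}{\mathbf e_i'\mathbf B^+\mathbf e_i},$$

with $0/0=0$. These are nonnegative. We have $\sum_j\ell_j=\operatorname{tr}(\mathbf B^+\mathbf B)\le M_n$, and $\sum_js_j\le1$ because $\mathbf B^+\mathbf B\mathbf B^+=\mathbf B^+$. The $n+1$ rows are exchangeable and $\mathbf B$ is a symmetric function of them, so

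$$E\ell_0\le M_n/n,\qquad Es_0\le1/n. \tag{15}$$

Let $\mathbf u=\mathbf A^{-1}\mathbf e_i$ if $\mathbf A$ is invertible. Otherwise let $\mathbf u$ be a nonzero null vector of $\mathbf A$, say the first nonzero column of $\mathbf I-\mathbf A^+\mathbf A$. Since $\mathbf u$ depends only on $\mathbf X$, the event $G=\{|\mathbf x_0'\mathbf u|\ge a\|\mathbf u\|\}$ satisfies $P(G\mid\mathbf X)\ge p$. Suppose that $G$ occurs.

If $\mathbf A$ is singular, then $\mathbf x_0=\mathbf B\mathbf u/(\mathbf x_0'\mathbf u)$, and so $\ell_0=\mathbf u'\mathbf B\mathbf u/(\mathbf x_0'\mathbf u)^2=1$.

If $\mathbf A$ is invertible, then $\mathbf A\mathbf B^{-1}\mathbf x_0=(\mathbf B-\mathbf x_0\mathbf x_0')\mathbf B^{-1}\mathbf x_0=(1-\ell_0)\mathbf x_0$. Multiplying on the left by $\mathbf u'$ gives $\mathbf e_i'\mathbf B^{-1}\mathbf x_0=(1-\ell_0)\mathbf x_0'\mathbf u$. Moreover $0<\mathbf e_i'\mathbf B^{-1}\mathbf e_i\le w_i=\mathbf e_i'\mathbf u\le\|\mathbf u\|$. Hence

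$$s_0\ge(1-\ell_0)^2a^2\|\mathbf u\|^2/w_i\ge(1-\ell_0)^2a^2w_i.$$

In either case, $G\cap\{nw_i\ge t\}$ forces $\ell_0>1/2$ or $s_0\ge a^2t/(4n)$. By (15) and Markov's inequality,

$$p\,P(nw_i\ge t)\le P(G\cap\{nw_i\ge t\})\le\frac{2M_n}{n}+\frac4{a^2t}.\qquad∎$$
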